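# Uniform Calmness of Newton Systems and Convergence of the Path-Following Scheme without Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the full-step primal-dual path-following scheme for a strictly feasible pair of linear programs, with iterates that are only required to stay nonnegative, and ask which optimal sets force them to converge. The answer is a sign condition on the direction space of the optimal set, the absence of a *wedge*, which is equivalent to a uniform calmness property of the Newton systems. Suppose that the barrier parameters have summable ratios and decrease more slowly than quadratically. Then this condition is sufficient for convergence of the primal iterates. It is also necessary, if convergence is to hold for all right-hand sides and under vanishing relative errors in the complementarity equations. Every box-constrained problem satisfies it. For exact steps and the quadratic update of Argáez, Cánovas and Parra, we prove Q-quadratic convergence when neither optimal set has a wedge and the constant of the update exceeds a threshold given by a calmness modulus. Neither hypothesis can be omitted. In particular, the original scheme has a divergent sequence when it minimizes a coordinate over a triangle.

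**Keywords** Calmness · Primal-dual path-following algorithm · Convergence of iterates · Degeneracy · Linear programming

**Mathematics Subject Classification (2010)** 90C51 · 90C05 · 90C31 · 49J53

## 1 Introduction and Overview

Our setting is the pair of linear programs

$$
(P)\ \ \min\{c'x : Ax=b,\ x\ge 0\},\qquad (D)\ \ \max\{b'y : A'y+z=c,\ z\ge 0\}. \tag{1}
$$

We assume throughout that $A\in\mathbb R^{m\times n}$ has rank $m$ and that there are feasible points with $x>0$ and $z>0$. Let $\mathcal W$ be the set of feasible triples $w=(x,y,z)$, and $\Lambda$ the set of optimal ones. We write $\circ$ for the coordinatewise product and $e$ for a vector of ones.

A *path-following sequence* is a sequence $\{w^r\}\subset\mathcal W$ such that

$$
z^r\circ(x^{r+1}-x^r)+x^r\circ z^{r+1}=\mu_r\,\omega^r, \tag{2}
$$

where $0<\mu_r\to0$, $\omega^r\ge0$ and $e'\omega^r=n$. It is *exact* if $\omega^r=e$ for all $r$. In that case each iteration is one full Newton step towards the central path, which is the scheme of [1, Section 4] from its second iterate on. Other values of $\omega^r$ are structured perturbations that affect only the complementarity equations, as in the inexact method of [4]. As in [1], the sequence is taken as given, and no neighborhood of the central path is imposed.

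Consider the update

$$
\mu_r=\gamma\,\|x^r\circ z^r\|_\infty^2 ,\qquad \gamma>0. \tag{3}
$$

For $\gamma=n^{-1/2}$, [1, Corollary 3] shows that a convergent exact sequence converges superlinearly if $\Lambda$ is a singleton. We ask: *which optimal sets can take the place of a singleton?* Three examples show what can happen.

*Example 1* (Box constraints) Suppose that $(P)$ is the standard form of a problem whose variables all have lower and upper bounds. If $\gamma$ is large enough, the primal iterates of every exact sequence satisfying (3) converge, whatever the dimension of the optimal set (Proposition 2 and Theorem 1).

*Example 2* (A triangle) For $\min\{x_3 : x_1+x_2+x_3=1,\ x\ge0\}$ and $\gamma=3^{-1/2}$, some exact sequence satisfying (3) diverges, although its duality gap vanishes quadratically (Theorem 3). For $\gamma>1$ all such sequences converge (Remark 3).

*Example 3* (An optimal trapezoid) The problem

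$$
\min\{x_5 : x_1+x_2+x_4+x_5=16,\ \ x_3+x_4=8,\ \ x\ge0\} \tag{4}
$$

has a divergent exact sequence satisfying (3) for *every* $\gamma\ge1/40$ (Theorem 4). Here increasing $\gamma$ does not help.

What distinguishes Example 3 is a sign pattern that we call a wedge. Theorem 1 bounds the steps when there is no wedge and $\mu_r$ does not decrease too fast. Theorem 2 shows that wedges are exactly the obstruction to convergence, when the right-hand side is free and errors $\omega^r-e\to0$ are allowed. For exact steps we prove the failure for (4), but not for every wedge.

Convergence of the iterates was a hypothesis in the early superlinear theory [14]. The closest earlier result is due to Tapia, Zhang and Ye [10]. They proved convergence when the centering parameters vanish fast enough and the products $x_i^rz_i^r$ stay above a fixed fraction of their mean. See [5, 9] for further results on iterates that follow the central path, and [11] for a potential-reduction method, with different search directions, that converges quadratically without following it. We remove the centrality condition for full and nearly full steps, and identify the optimal sets on which this is possible. Divergence and chaos are known for affine scaling methods [2, 6], and we borrow from those works the idea of studying a rescaled limiting iteration.

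Section 2 introduces wedges and relates them to calmness. Section 3 proves the characterization. Section 4 treats exact sequences under (3).

## 2 Preliminaries and First Results

The norm $\|\cdot\|$ is Euclidean, and the prime denotes transposition. We use the following standard facts [12, Chapter 2]. The sets $\{w\in\mathcal W: x'z\le C\}$ are bounded. There is a partition $\{B,N\}$ of $\{1,\dots,n\}$ such that

$$
\Lambda=\{w\in\mathcal W : x_N=0,\ z_B=0\},
$$

and some point of $\Lambda$ has $x_B>0$ and $z_N>0$. The direction spaces of the two optimal sets are

$$
L_P:=\ker A_B\subset\mathbb R^B,\qquad L_D:=\{h_N : h\in\operatorname{range}A',\ h_B=0\}\subset\mathbb R^N .
$$

Since $\Lambda$ is bounded, neither contains a nonzero nonnegative vector. Every $w\in\mathcal W$ has $z_B\in L_P^\perp$ and $x_N\in L_D^\perp$.

Differences of primal feasible points are orthogonal to differences of dual slacks. Summing the coordinates of (2) therefore gives $(x^{r+1})'z^{r+1}=n\mu_r$. For $r\ge2$ we put

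$$
g_r:=(x^r)'z^r=n\mu_{r-1},\qquad \sigma_r:=\mu_r/\mu_{r-1},\qquad \tau_r:=\sum_{j\ge r}\sigma_j .
$$

Fix any $\hat w\in\Lambda$. Following [1, formula (39)], let

$$
\mathcal N(\beta):=\{w\in\mathcal W : \hat z\circ x+\hat x\circ z=\beta\}.
$$

Then $\mathcal N(0)=\Lambda$. The calmness modulus

$$
\kappa:=\operatorname{clm}\mathcal N(0,\hat w)=\limsup_{\substack{(\beta,w)\to(0,\hat w)\\ w\in\mathcal N(\beta)}}\frac{\operatorname{dist}(w,\Lambda)}{\|\beta\|_\infty}\qquad(0/0:=0)
$$

is finite, and [1, Corollary 2] expresses it in terms of the data and $\hat w$. Estimates of the following kind are familiar [3, 13]. We record one with an explicit constant.

**Lemma 1** *Every $w\in\mathcal W$ satisfies $\operatorname{dist}(w,\operatorname{aff}\Lambda)\le\kappa\,x'z$. In particular, $\kappa>0$.*

*Proof* The vector $\beta:=\hat z\circ x+\hat x\circ z$ is nonnegative, and $e'\beta=x'z$ by orthogonality. For $0<\epsilon\le1$, the point $\hat w+\epsilon(w-\hat w)$ belongs to $\mathcal N(\epsilon\beta)$. Its distance to $\Lambda$ is at least $\epsilon\operatorname{dist}(w,\operatorname{aff}\Lambda)$. Letting $\epsilon\to0$ gives the inequality. Finally, a strictly feasible point is not in $\operatorname{aff}\Lambda$, so $\kappa>0$. □

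### 2.1 Wedges and Uniform Calmness

**Definition 1** A *wedge* of a subspace $L\subset\mathbb R^k$ is a triple $(\eta,d,h)\in L^\perp\times L\times L$ such that, with $Z:=\{i:\eta_i=0\}$,

$$
\eta\ge0,\qquad d_Z>0,\qquad h\ne0,\qquad \eta\circ h=0 .
$$

To interpret this, take a polytope $(x+L)\cap\mathbb R^k_+$. The constraints outside $Z$ define a cylinder containing the direction $h$, and $\eta$ bounds their slacks on it. All the remaining constraints are relaxed simultaneously by moving along $d$. The name is suggested by the construction of Klee and Walkup [8]. The notion depends on the description of the polytope, including its redundant constraints. In Example 3, a wedge of $L_P$ is

$$
\eta=(0,0,1,1)',\qquad d=(1,1,2,-2)',\qquad h=(1,-1,0,0)' .
$$

The component of a Newton step along the optimal set solves a system of the form

$$
\mathcal G_\zeta(\beta):=\{d\in L:\zeta\circ d=\beta\},
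$$

where $\zeta\in L^\perp$ is a rescaled slack vector. For $\zeta>0$, the modulus $\operatorname{clm}\mathcal G_\zeta(0,0)$ is the least $C$ such that $\|d\|\le C\|\zeta\circ d\|_\infty$ on $L$. A centrality condition bounds it by keeping the coordinates of $\zeta$ away from zero. Without centrality, we shall see that the *previous* step still places $\zeta$ in a set

$$
\mathcal Z_\theta:=\{\zeta\in L^\perp\cap\mathbb R^k_+ : \|\zeta\|\le1/\theta,\ \text{and some } d\in L \text{ has } d_i>0 \text{ whenever }\zeta_i<\theta\}.
$$

**Proposition 1** *A subspace $L$ has no wedge if and only if for each $\theta>0$ there is $C$ such that*

$$
\|d\|\le C\|\zeta\circ d\|_\infty\quad\text{for all }\zeta\in\mathcal Z_\theta,\ d\in L. \tag{5}
$$

*Proof* If $(\eta,d,h)$ is a wedge, then $\eta\in\mathcal Z_\theta$ for small $\theta$, and the pair $(\eta,h)$ violates (5).

Conversely, suppose that no $C$ exists for some $\theta$. Then there are $\zeta^j\in\mathcal Z_\theta$ and unit vectors $h^j\in L$ with $\zeta^j\circ h^j\to0$. Passing to a subsequence, $\zeta^j\to\eta\ge0$ and $h^j\to h\ne0$, with $\eta\circ h=0$. For large $j$ we have $\zeta_i^j<\theta$ on the zero set $Z$ of $\eta$. The definition of $\mathcal Z_\theta$ then supplies $d\in L$ with $d_Z>0$. □

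**Proposition 2** *Let $L\cap\mathbb R^k_+=\{0\}$. Then $L$ has no wedge in each of the following cases:*

- *(i) $\dim L\le1$;*
- *(ii) $L=\ker M$, where any $\operatorname{rank}M$ columns of $M$ are linearly independent;*
- *(iii) $L=L_P$, the system $Ax=b$ contains equations $x_i+x_{j(i)}=u_i$ for $i\in I$, and $x_I$ determines the solution $x$ of this system.*

*Proof* Suppose that $(\eta,d,h)$ is a wedge.

(i) The vector $d$ is a multiple of $h$, so it vanishes outside $Z$. Hence $0\ne d\ge0$, a contradiction.

(ii) The columns indexed by $Z$ are dependent, so they span the range of $M$. Thus $\eta=0$ and $d>0$, a contradiction.

(iii) Extend $h$ and $d$ by zeros to vectors of $\ker A$. Some $i\in I$ has $h_i\ne0$, and then $h_{j(i)}=-h_i\neq0$. Both indices lie in $Z$, which contradicts $d_i+d_{j(i)}=0$. □

By (iii), appending inactive upper bounds to $(P)$ always removes its primal wedges.

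## 3 Convergence of the Iterates under Structured Perturbations

### 3.1 Optimal Sets without Wedges

**Theorem 1** *Let $\{w^r\}$ be a path-following sequence such that*

$$
\liminf_{r}\Big(\min_i\omega_i^r-\frac{\kappa^2g_r^2}{2\mu_r}\Big)>0. \tag{6}
$$

*If $L_P$ has no wedge, then $\|x^{r+1}-x^r\|=O(\sigma_r)$. If moreover $\sum_r\sigma_r<\infty$, then $\|x^r-\bar x\|=O(\tau_r)$ for an optimal solution $\bar x$ with $\bar x_B>0$. The analogous statements hold for $(y^r,z^r)$, with $\bar z_N>0$, if $L_D$ has no wedge.*

*Proof* Let $\tilde x^r$ be the primal part of the orthogonal projection of $w^r$ onto $\operatorname{aff}\Lambda$, and let $\rho^r:=x^r-\tilde x^r$. By Lemma 1,

$$
\|\rho^r\|^2+\|z_B^r\|^2\le\kappa^2g_r^2. \tag{7}
$$

Put

$$
\zeta^r:=z_B^r/\mu_{r-1}\in L_P^\perp,\qquad d^r:=(\tilde x_B^{r+1}-\tilde x_B^r)/\sigma_r\in L_P .
$$

Then $\zeta^r\ge0$ and $\|\zeta^r\|\le n\kappa$. The $B$-block of (2), divided by $\mu_r$, reads

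$$
\zeta^r\circ d^r+x_B^r\circ\zeta^{r+1}=\omega_B^r+\frac{z_B^r\circ\rho_B^r}{\mu_r}-\frac{z_B^r\circ\rho_B^{r+1}}{\mu_r}. \tag{8}
$$

By (7), the last two terms have supremum norm at most $\kappa^2g_r^2/(2\mu_r)$ and $n\kappa^2g_r$, respectively. By (6), for large $r$ the right-hand side of (8) is bounded, and its coordinates exceed a fixed positive number.

The sequence $\{x^r\}$ is bounded. Hence there is $\theta\in\,]0,1/(n\kappa)]$ such that, for large $r$,

$$
\zeta_i^{r+1}<\theta\ \Longrightarrow\ \zeta_i^rd_i^r>0\ \Longrightarrow\ d_i^r>0 .
$$

Thus $\zeta^{r+1}\in\mathcal Z_\theta$ for all large $r$. Equation (8) also shows that $\{\zeta^r\circ d^r\}$ is bounded. By Proposition 1, $\{d^r\}$ is bounded, and so

$$
\|x^{r+1}-x^r\|\le\sigma_r\|d^r\|+\kappa(g_r+g_{r+1})=O(\sigma_r).
$$

In the last step we used $g_{r+1}=\sigma_rg_r$, and the bound $g_r=O(\sigma_r)$, which holds because $g_r^2=O(\mu_r)$ by (6).

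If $\sum_r\sigma_r<\infty$, it follows that $\|x^r-\bar x\|=O(\tau_r)$ for some $\bar x$, which is optimal because $g_r\to0$. For $i\in B$, (2) and (7) give

$$
z_i^r(x_i^{r+1}-x_i^r)\ge\mu_r(\omega_i^r-n\kappa x_i^r).
$$

If $x_i^r$ tended to zero, it would eventually be strictly increasing, which is impossible for a nonnegative sequence. So $\bar x_B>0$.

The left-hand side of (2) is symmetric in $x$ and $z$. The same proof therefore applies to $z^r$, with $N$ and $L_D$ in place of $B$ and $L_P$. Finally, $y^r$ is an affine function of $z^r$. □

*Remark 1* Damped steps also satisfy (2). A step of length $\alpha_r\in\,]0,1]$ along the Newton direction with target $\nu_r>0$ gives

$$
\mu_r\omega^r=(1-\alpha_r)\,x^r\circ z^r+\alpha_r\nu_re .
$$

If $(1-\alpha_r)\mu_{r-1}\le C\alpha_r\nu_r$, then $\omega^r\ge e/(1+C)$. In that case (6) holds whenever $\mu_{r-1}^2/\mu_r\to0$.

### 3.2 Optimal Sets with a Wedge

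When $\omega^r\to e$ and $g_r^2/\mu_r\to0$, the limiting form of (8) is $\zeta\circ d+x\circ\zeta^+=e$. The next lemma shows that every wedge produces a cycle of length two for this relation.

**Lemma 2** *Let $L\cap\mathbb R^k_+=\{0\}$. Let $Z$ be the zero set of a vector of $L^\perp\cap\mathbb R^k_+$, and suppose that $d^0_Z>0$ for some $d^0\in L$. Then there are $\bar x>0$, $d,\tilde d\in L$ and $\zeta,\eta\in L^\perp$ such that $\zeta>0$, $\eta\ge0$, the zero set of $\eta$ is $Z$, and*

$$
\zeta\circ d+\bar x\circ\eta=e,\qquad \eta\circ\tilde d+\bar x\circ\zeta=e. \tag{9}
$$

*Proof* Let $Y$ be the complement of $Z$. It is nonempty, since otherwise $d^0>0$. Choose $u$ with $u_Z=0$, $u_Y>0$ and $u+d^0>0$. The polyhedron $(u+L)\cap\mathbb R^k_+$ is bounded and contains a positive point. Hence $\sum_i\log x_i$ attains its maximum on it at a positive point $u+d$, with $d\in L$. The vector with coordinates $\zeta_i:=1/(u_i+d_i)$ lies in $L^\perp$, and

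$$
\zeta\circ d=e-\zeta\circ u .
$$

Next let $V:=\{\eta\in L^\perp:\eta_Z=0\}$. On the nonempty set $\{\eta\in V:\eta_Y>0\}$ consider

$$
\sum_{j\in Y}\Big(\log\eta_j+\frac{\zeta_j^2u_j}{\eta_j}\Big).
$$

Each summand is bounded below, and tends to $+\infty$ as $\eta_j\to0$ or $\eta_j\to\infty$. So there is a minimizer $\eta$. The gradient at $\eta$ has coordinates

$$
\tilde d_j:=\frac1{\eta_j}-\frac{\zeta_j^2u_j}{\eta_j^2},\qquad j\in Y,
$$

and is orthogonal to $V$. Regarded as a subspace of $\mathbb R^Y$, $V$ is the orthogonal complement of the projection of $L$ onto $\mathbb R^Y$. Therefore $\tilde d_Y$ extends to a vector $\tilde d\in L$.

Set $\bar x_j:=\zeta_ju_j/\eta_j$ for $j\in Y$, and $\bar x_i:=1/\zeta_i$ for $i\in Z$. Substitution gives (9). □

We call a path-following sequence *regular* if

$$
\omega^r\to e,\qquad \sum_r\sigma_r<\infty,\qquad \mu_{r-1}^2/\mu_r\to0 .
$$

This covers, for instance, all exact sequences with $\mu_r=\mu_{r-1}^p$ and $1<p<2$.

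**Theorem 2** *Let $L\subset\mathbb R^k$ be a subspace with $L\cap\mathbb R^k_+=\{0\}$. The following are equivalent:*

- *(i) $L$ has no wedge;*
- *(ii) for every pair (1) with $L_P=L$, every regular sequence satisfies $\|x^{r+1}-x^r\|=O(\sigma_r)$;*
- *(iii) for every pair (1) with $L_P=L$, the primal iterates of every regular sequence converge.*

*Moreover, if $L$ has a wedge, there is one pair (1) with $L_P=L$ that has the following property. For any positive $\{\mu_r\}$ with $\sum_r\sigma_r<\infty$, it has a strictly feasible path-following sequence, defined for large $r$, such that $\|\omega^r-e\|=O(\tau_r)$ and $\{x^r\}$ has two distinct cluster points.*

*Proof* Theorem 1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. The last assertion, applied with $\mu_r=\mu_{r-1}^{3/2}$, gives (iii)$\Rightarrow$(i). It remains to prove that assertion.

Apply Lemma 2 to a wedge, and scale its third vector $h$ so that $\bar x\pm h>0$. We still have $\eta\circ h=0$. Write $L=\ker M$ with $M$ of full row rank, and consider

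$$
\min\{x_{k+1} : Mx_B=M\bar x,\ x_B\ge0,\ x_{k+1}\ge0\},\qquad B=\{1,\dots,k\}.
$$

The vectors $(\bar x,1)$ and $(\zeta,1)$ are strictly feasible, and $L_P=L$.

Start from any sign $\epsilon_r\in\{-1,1\}$, and define

$$
\begin{array}{llll}
\zeta^r:=\zeta, & d^r:=d, & \epsilon_{r+1}:=\epsilon_r, & \text{for even } r,\\[2pt]
\zeta^r:=\eta+\tfrac12\sigma_r(\zeta-\eta),\quad & d^r:=\tilde d,\quad & \epsilon_{r+1}:=-\epsilon_r,\quad & \text{for odd } r.
\end{array}
$$

Put

$$
x_B^r:=\bar x+\epsilon_rh-\sum_{j\ge r}\sigma_jd^j,\qquad z_B^r:=\mu_{r-1}\zeta^r,\qquad x^r_{k+1}:=\mu_{r-1},\qquad z^r_{k+1}:=1 .
$$

For large $r$ these points are strictly feasible, and $\{x^r_B\}$ has the cluster points $\bar x\pm h$. Equation (2) holds with $\omega^r_{k+1}=1$ and

$$
\omega_B^r=\zeta^r\circ\frac{x_B^{r+1}-x_B^r}{\sigma_r}+x_B^r\circ\zeta^{r+1}.
$$

Summing the coordinates in (9) gives $\bar x'\eta=\bar x'\zeta=k$. Hence $e'\omega^r_B=k$.

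For even $r$, since $\eta\circ h=0$,

$$
\omega^r_B=\zeta\circ d+\bar x\circ\eta+O(\tau_r).
$$

For odd $r$ we have $\zeta^r\circ h=\tfrac12\sigma_r\,\zeta\circ h$ and $x_B^{r+1}-x_B^r=\sigma_r\tilde d-2\epsilon_rh$. Therefore

$$
\omega_B^r=\eta\circ\tilde d-\epsilon_r\,\zeta\circ h+(\bar x+\epsilon_rh)\circ\zeta+O(\tau_r).
$$

In both cases (9) yields $\omega^r_B=e+O(\tau_r)$. □

*Remark 2* The absence of wedges does not restore centrality. The subspace spanned by $(1,1,-1)'$ has no wedge, but Lemma 2 applies to it with $Z=\{1\}$. The construction above, with $h=0$, gives regular sequences for which $x_1^rz_1^r/g_r\to0$ along the odd indices. Theorem 1 therefore covers sequences that leave every wide neighborhood of the central path.

## 4 Application to the Exact Scheme with Quadratic Update

In this section all sequences are exact and satisfy (3). We first strengthen [1, Corollary 3]. Convergence becomes a conclusion, the rate is quadratic, and in case (ii) the solution need not be unique.

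**Corollary 1** *Assume that either*

- *(i) $\Lambda$ is a singleton, or*
- *(ii) neither $L_P$ nor $L_D$ has a wedge, and $\gamma>n^2\kappa^2/2$.*

*Then every exact path-following sequence satisfying (3) converges to a strictly complementary solution $\bar w$, and $\|w^{r+1}-\bar w\|=O(\|w^r-\bar w\|^2)$.*

*Proof* From (3), $\gamma g_r^2/n^2\le\mu_r\le\gamma g_r^2$. Hence $g_{r+1}=O(g_r^2)$ and $\tau_r=O(g_r)$. In case (ii), the lower bound on $\mu_r$ gives (6). Thus $\|w^r-\bar w\|=O(g_r)$ for a strictly complementary $\bar w$, by Lemma 1 in case (i) and by Theorem 1 in case (ii). On the other hand,

$$
g_r=\bar z'(x^r-\bar x)+\bar x'(z^r-\bar z)=O(\|w^r-\bar w\|).
$$

The quadratic estimate follows. □

Multiplying $b$ and $c$ by a common positive factor divides $\kappa$ by that factor. So the original value $\gamma=n^{-1/2}$ satisfies the inequality in (ii) after a rescaling.

We now show that neither half of (ii) can be omitted. Both counterexamples rest on the next lemma, a nested-interval argument of a kind that is standard in topological dynamics (cf. [7]).

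Let $\Omega$ be an open set of *states* $s=(t,u,v,\lambda)\in\mathbb R\times\mathbb R\times\mathbb R^l\times\mathbb R$, and write $a$ for the first coordinate of $v$. Given continuous maps $f:\Omega\to\,]0,\infty[$, $d:\Omega\to\mathbb R$ and $\Psi:\Omega\to\mathbb R^l$, define

$$
t^+=t^2f(s),\quad u^+=u+tf(s)d(s),\quad v^+=\Psi(s),\quad \lambda^+=\Big(1-\frac{tf(s)a^+}{a}\Big)\lambda, \tag{10}
$$

where the last formula requires $a\ne0$.

Let $I_-$ and $I_+$ be compact intervals of negative and positive numbers, respectively, and let $I:=I_-\cup I_+$. Fix $\bar u$, and vectors $\bar v,v^*$ with first coordinates $\bar a>0$ and $a^*=0$. Suppose that $\Omega$ contains

$$
K:=\{(0,\bar u,\bar v)\}\times I\qquad\text{and}\qquad K^*:=\{(0,\bar u,v^*)\}\times I .
$$

**Lemma 3** *Assume that:*

- *(H1) $v^+=\bar v$ at every state of $\Omega$ with $t=0$, $u=\bar u$ and $a=0$;*
- *(H2) on $K$, $a^+$ has strictly opposite signs at the two endpoints of each of $I_-$ and $I_+$, and $v^+=v^*$ wherever $a^+=0$.*

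*Then, for any neighborhoods $U$ of $K$ and $U^*$ of $K^*$, (10) has an infinite orbit $\{s_r\}$ that lies alternately in $U$ and $U^*$. It satisfies $a_r>0$ and $0<t_r\to0$, and $\lambda_{2j}$ lies alternately in $I_+$ and $I_-$.*

*Proof* Shrink $U$ and $U^*$ to compact neighborhoods in $\Omega$ such that, for some $\underline a>0$, we have $a\ge\underline a$ on $U$ and $a^+\ge\underline a$ on $U^*$. Let $C\ge1$ bound $f$, $|fd|$ and $|fa^+|$ on $U\cup U^*$. Put

$$
R_\theta:=\{s: 0\le t\le\theta,\ |u-\bar u|\le\theta,\ \|v-\bar v\|\le\theta,\ \lambda\in I\}.
$$

The map $s\mapsto s^+$ is continuous on $U$. By (H2) and compactness we can fix $\theta>0$ such that:

- $R_\theta\subset U$;
- $s^+\in U^*$ whenever $s\in R_\theta$ and $|a^+|\le\theta$;
- on $R_\theta$, $a^+>\theta$ at one endpoint of each of $I_\pm$, and $a^+<0$ at the other.

By (H1) and compactness we can fix $\delta\in\,]0,\theta]$ such that $\|v^+-\bar v\|\le\theta$ whenever $s\in U^*$ and $|t|,|u-\bar u|,|a|\le\delta$. Choose $t_0>0$ with $2Ct_0\le\min\{1,\delta,\underline a\}$.

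Consider the initial states $(t_0,\bar u,\bar v,\lambda_0)$ with $\lambda_0\in J_0:=I_+$. Each step taken from $U\cup U^*$ keeps $t$ positive and at least halves it. Along such steps we therefore have $t\le\delta$ and $|u-\bar u|\le2Ct_0\le\delta$.

We construct nested compact intervals $J_j$ with the following properties. On $J_j$, the states $s_0,\dots,s_{2j}$ are defined and depend continuously on $\lambda_0$. The even ones lie in $R_\theta$, and the odd ones lie in $U^*$ and have $a>0$. Finally, $\lambda_{2j}$ maps $J_j$ onto $I_+$ for even $j$, and onto $I_-$ for odd $j$.

Suppose that $J_j$ is given, with $j$ even; the odd case is symmetric. On $J_j$, the function $a_{2j+1}$ takes a value above $\theta$ and a negative value. So there is a half-open subinterval on which $0<a_{2j+1}\le\theta$, with value $\theta$ at the closed end and limit $0$ at the open end. On this subinterval $s_{2j+1}\in U^*$, and

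$$
\lambda_{2j+1}\ge(1-Ct_0/\underline a)\lambda_{2j}\ge\lambda_{2j}/2 .
$$

Let $q$ be the value of $tfa^+/a$ at $s_{2j+1}$. At the closed end, $q\le Ct_0/\theta\le1/2$. At the open end $q\to+\infty$, because its numerator is bounded away from zero. Hence $\lambda_{2j+2}=(1-q)\lambda_{2j+1}$ runs continuously from a positive value to $-\infty$. It therefore maps some compact subinterval $J_{j+1}$ onto $I_-$.

On $J_{j+1}$ we have $q>1$, so $a_{2j+1}<Ct_0\le\delta$. By the choice of $\delta$, $s_{2j+2}\in R_\theta$. This completes the induction. Any $\lambda_0\in\bigcap_jJ_j$ gives the required orbit. □

The next theorem shows that, without a lower bound on $\gamma$ relative to the data, no optimal set other than a singleton guarantees convergence.

**Theorem 3** *Let $M$ have full row rank, and let $F=\{x\in\mathbb R^k: Mx=b,\ x\ge0\}$ be a polytope of positive dimension that contains a positive point. For $\nu>0$, the problem*

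$$
\min\{\nu x_{k+1} : Mx_B+x_{k+1}b=b,\ x_B\ge0,\ x_{k+1}\ge0\},\qquad B=\{1,\dots,k\}, \tag{11}
$$

*has optimal set $F\times\{0\}$. If $(1-1/k)^2<\gamma\nu<1$, it has a strictly feasible exact path-following sequence that satisfies (3) and whose primal iterates diverge.*

*Proof* The assertion on the optimal set is clear. Relations (2) and (3) are invariant under positive scalings of the columns. We may thus assume that $\sum_i\log x_i$ is maximized over $F$ at $e$. Then $b=Me$ and $e\in\operatorname{range}M'$. Take $0\ne h\in\ker M$, so that $e'h=0$.

Let $v=(a,p)$. The variable $u$ plays no role here, and we take $d\equiv0$. With a state we associate

$$
x=\big((1-tp)e+\lambda h,\ tp\big),\qquad z=(ta\,e,\ \nu+kta).
$$

These vectors satisfy the primal and dual equations. The vector $x\circ z/t$ is a polynomial in the state. Put $f:=\gamma\|x\circ z/t\|_\infty^2$, so that (3) reads $\mu=t^2f=t^+$. Substitution shows that the exact equation (2) holds if $\lambda^+$ is given by (10) and

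$$
(1-tp)a^+-tap^+=1-\frac{ap}{f},\qquad (\nu+kta)p^++ktp\,a^+=1+\frac{kap}{f}.
$$

Near $t=0$, and where $f>0$, these equations define $v^+=\Psi(s)$ continuously. At $t=0$ they give

$$
a^+=1-ap/f,\qquad \nu p^+=1+kap/f .
$$

So (H1) holds with $\bar v=(1,1/\nu)$.

Let $\ell(\lambda):=\max_i\lambda h_i$, which is positive for $\lambda\ne0$. Since $e'h=0$, we have $e+\lambda h>0$ whenever $\ell(\lambda)<1/(k-1)$. By hypothesis we can choose

$$
0<\ell_1<(\gamma\nu)^{-1/2}-1<\ell_2<1/(k-1).
$$

Put $I:=\{\lambda:\ell_1\le\ell(\lambda)\le\ell_2\}$. On $K$ we have $f=\gamma(1+\ell(\lambda))^2$, and hence

$$
a^+=1-\frac1{\gamma\nu(1+\ell(\lambda))^2}.
$$

Thus (H2) holds with $v^*=(0,(k+1)/\nu)$, and $f>0$ on $K\cup K^*$.

States near $K\cup K^*$ with $t,a>0$ give $x,z>0$. Lemma 3 now provides a strictly feasible exact sequence along which $\lambda$, and hence $x$, has no limit. □

Example 2 is the case $k=2$, $M=(1\ \ 1)$, $b=\nu=1$.

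*Remark 3* The upper limit $\gamma\nu=1$ is sharp when $\ker M$ has no wedge. For (11), the proof of Theorem 1 can be run with $\tilde x^r:=(x_B^r/(1-x^r_{k+1}),0)$ in place of the projection. Then $\|\rho^r\|=O(g_r)$ still holds and, for $i\in B$,

$$
|z_i^r\rho_i^r|\le\frac{\|x^r\circ z^r\|_\infty^2}{z^r_{k+1}(1-x^r_{k+1})}=\frac{\mu_r}{\gamma\nu+o(1)} .
$$

If $\gamma\nu>1$, this estimate and $g_r^2\le n^2\mu_r/\gamma$ replace (6). The dual solution is unique, so Lemma 1 controls the dual iterates. The conclusion of Corollary 1 follows.

Our last result shows that, in the presence of a wedge, no lower bound on $\gamma$ need suffice. Its optimal set has dimension two. This is the least possible dimension for such an example, by Proposition 2(i) and Theorem 1.

**Theorem 4** *For every $\gamma\ge1/40$, problem (4) has a strictly feasible exact path-following sequence that satisfies (3) and whose primal iterates diverge.*

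*Proof* Let $v=(a,\beta,p)$ and $\xi:=8+u-tp$. With a state we associate

$$
x=\Big(\frac{\xi+\lambda}2,\ \frac{\xi-\lambda}2,\ u,\ 8-u,\ tp\Big),\qquad z=\big(ta,\ ta,\ t\beta,\ t(a+\beta),\ 1+ta\big).
$$

These vectors satisfy the primal and dual equations. Again put $f:=\gamma\|x\circ z/t\|^2_\infty$, so that $\mu=t^+=t^2f$, and write $u^+=u+tfd$. The difference of the first two equations in (2) is the formula for $\lambda^+$ in (10). Their sum and the other three equations, divided by $\mu$, are

$$
\begin{aligned}
ad+\xi a^+-tap^+&=2-ap/f, &\qquad \beta d+u\beta^+&=1,\\
-(a+\beta)d+(8-u)(a^++\beta^+)&=1, & (1+ta)p^++tpa^+&=1+ap/f .
\end{aligned} \tag{12}
$$

This system is linear in $(d,a^+,\beta^+,p^+)$. At $t=0$, eliminating the last three unknowns leaves one equation for $d$, with coefficient

$$
\frac a\xi+\frac\beta u+\frac{a+\beta}{8-u}.
$$

Let $\Omega$ be the open set on which $f>0$ and (12) is nonsingular. It contains all states with $t=0$, $0<u<8$, $a\ge0$ and $\beta>0$. On $\Omega$, (12) defines $d$ and $\Psi$ continuously.

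In the rest of the computation $t=0$, so $\xi=8+u$. Adding the two equations of (12) whose right-hand side is $1$ gives

$$
-ad+(8-u)a^++8\beta^+=2. \tag{13}
$$

If $a=0$, then (12) and (13) yield

$$
v^+=\bar v:=\Big(\frac2\xi,\ \frac u{2\xi},\ 1\Big).
$$

So (H1) holds for any choice of $u=\bar u$.

Now let $1<u<4$ and $I:=\{\lambda:0.95\,\xi\le|\lambda|\le0.99\,\xi\}$. At $v=\bar v$,

$$
\frac{x\circ z}{t}=\Big(1+\frac\lambda\xi,\ 1-\frac\lambda\xi,\ \frac{u^2}{2\xi},\ 2-\frac{u^2}{2\xi},\ 1\Big).
$$

Since $1/18<u^2/(2\xi)<2/3$, we get $f=\gamma(1+|\lambda|/\xi)^2$ for $\lambda\in I$. Moreover $\beta=ua/4$, so (12) gives

$$
ad=2-\frac2{\xi f}-\xi a^+,\qquad \beta^+=\frac1u-\frac{ad}4 .
$$

Substituting in (13), we obtain

$$
(16+u)\,a^+=4-\frac4u-\frac3{\xi f}. \tag{14}
$$

The function $4(u-1)(8+u)/(3u)$ equals $0$ at $u=1$ and $12$ at $u=4$. Since $\gamma\ge1/40$, we can choose $\bar u\in\,]1,4[$ at which it equals $1/(1.97^2\gamma)$. By (14), on $K$ the value $a^+$ is strictly increasing in $|\lambda|$ and vanishes exactly at $|\lambda|=0.97\,\xi$. At those two points $ad=(8-2\bar u)/(3\bar u)$, and

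$$
v^+=v^*:=\Big(0,\ \frac{2+\bar u}{6\bar u},\ \frac{11\bar u-8}{3\bar u}\Big).
$$

Hence (H2) holds, and $K\cup K^*\subset\Omega$.

On $K\cup K^*$ we have $\beta,p>0$ and $|\lambda|<\xi$. Nearby states with $t,a>0$ therefore give $x,z>0$. Lemma 3 provides a strictly feasible exact sequence in which $x_1^r-x_2^r$ lies infinitely often in each of $I_-$ and $I_+$. □

*Remark 4* The sequences in Theorems 3 and 4 use full exact steps, and their centering parameters $\sigma_r$ vanish quadratically. So a centrality condition such as that of [10] cannot simply be deleted. Their starting points are specially selected, and we make no claim about the measure of the set of such points. We also leave open whether every wedge admits a divergent *exact* sequence for arbitrarily large $\gamma$, as the wedge of (4) does.
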